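# Interdefinability of Defeasible Logic and Logic Programming under Closed Conflict Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The defeasible logics NDL and ADL are kept from deriving new contradictions by closing conflict sets under strict rules, or by closing strict rules under transposition. Maier's embedding of the well-founded semantics (WFS) into ADL does neither. We ask whether interdefinability survives when conflict sets are closed.

In one direction it does. The closure of any finite theory translates into a normal program of polynomial size, although the closure itself may be exponential. In the other direction it fails for ADL without priorities, whose model on a closed theory is reached in three stages. For function-free theories with variables over finite databases, this logic defines exactly the queries of programs with three strata. NDL, and ADL with priorities, define exactly the queries of the WFS. For computable infinite theories, the corresponding drop is from $\Pi^1_1$ to $\Sigma^0_3$.

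The same collapse occurs under transposition. It also occurs whenever consistency is preserved under the addition of facts and presumptions, provided that no defeasible rule has a self-contradictory head. Finally, we answer a question of Maier on stable sets: negatively in general, and positively for closed theories.

## 1 Introduction

NDL is an ambiguity blocking defeasible logic due to Nute (2003), and ADL is its ambiguity propagating variant (Maier and Nute 2006). Each has a fixpoint semantics modelled on the WFS for logic programs (Maier and Nute 2010). In neither logic can a strict rule be defeated, and this has a price. If only complementary literals conflict, then the rules

$$\varnothing\Rightarrow a,\qquad \varnothing\Rightarrow b,\qquad \{a\}\to p,\qquad \{b\}\to\neg p$$

yield both $p$ and $\neg p$, although the strict rules alone yield nothing.

Two remedies are known. One closes the conflict sets under the strict rules, which here makes $a$ and $b$ conflict. The other adds all transpositions of the strict rules. Maier and Nute (2010) prove a form of Consistency Preservation for each.

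Maier (2011) showed that ADL and the WFS are interdefinable. His translation into programs is exact for theories without defeaters or priorities in which only complementary literals conflict. His translation of programs produces theories of the same kind. It applies neither remedy, and it stops working if either is applied.

**Example 1.** The program $p\leftarrow{\sim}q$ is translated as

$$\{\neg q\}\to p,\qquad \varnothing\Rightarrow\neg p,\qquad \varnothing\Rightarrow\neg q.$$

Here $p$ is well-founded, as it should be. Closure adds the conflict set $\{\neg p,\neg q\}$, and transposition adds the rule $\{\neg p\}\to q$. After either change, $p$ is ambiguous in ADL.

One might expect a better translation to repair this. We therefore ask whether the consistency preserving forms of the two logics are still interdefinable with logic programming. Our answers are as follows.

1. **Closed theories translate into programs.** This holds for both logics, with priorities and defeaters. The closure is never constructed, so reasoning under it takes time polynomial in the size of the finite theory *before* closure (Proposition 1).
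2. **Unprioritized ADL collapses.** On closed or transposed theories, its model is computed in three stages with no further alternation. Preservation of consistency by itself forces this, unless some defeasible rule has a self-contradictory head (Proposition 2).
3. **The loss can be measured exactly.** Under closure, unprioritized ADL has precisely the power of programs with three strata. NDL keeps the whole power of the WFS, and so does ADL with priorities (Propositions 4–7).
4. **Closure settles a question on stable sets.** Maier asked whether refutation by his ambiguity propagating stable sets implies refutation by his ambiguity blocking ones. It does not in general, but it does for closed theories (Example 3 and Proposition 8).

The separation in item 3 concerns function-free theories with variables and computable infinite theories. Some such setting is necessary, since a single finite ground program can be simulated by first computing its model.

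Sections 2–4 fix the definitions. Section 5 translates closed theories into programs, and Section 6 proves the collapse. Sections 7 and 8 treat the reverse translations and expressive power. Stable sets are the subject of Section 9, and earlier work is discussed in Section 10.

## 2 The WFS for normal logic programs

A ground normal program $\Pi$ is a countable set of rules

$$a\leftarrow b_1,\dots,b_n,{\sim}c_1,\dots,{\sim}c_m.$$

For a set $R$ of rules without default negation, $Cl(R)$ is the least set closed under $R$. For a set $S$ of atoms, $\gamma_\Pi(S)$ is obtained by deleting each rule having some $c_i\in S$, dropping the remaining default literals, and applying $Cl$.

In the well-founded model, the true atoms form $\mathcal T=lfp(\gamma_\Pi^2)$, and the false atoms are those outside $\gamma_\Pi(\mathcal T)$ (Van Gelder 1993). We also call these atoms *well-founded* and *unfounded*. For finite programs the model is computable in polynomial time.

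A program has *$k$ strata* if its atoms can be partitioned into $At_1,\dots,At_k$ so that a rule with head in $At_i$ uses atoms of $At_j$ positively only when $j\le i$, and negatively only when $j<i$. Its well-founded model is then two-valued and is computed one stratum at a time (Van Gelder et al. 1991).

We also use finite function-free programs with variables. Some predicates are designated as *inputs* and do not occur in heads. A *database* is a finite domain with a relation for each input predicate. No order on the domain is assumed. A program with a chosen output predicate defines a *query*: instantiate the program over the domain, add the database as facts, and return the well-founded output atoms. Here strata are assigned to predicates, with the inputs in the first stratum.

We use two published facts.

* **(F1)** Every query of fixpoint logic on finite databases is defined by a function-free program under the WFS (Van Gelder 1993). Some such query is defined by no stratified program (Kolaitis 1991).
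* **(F2)** There is a decidable ground program whose set of well-founded atoms is $\Pi^1_1$-complete (Schlipf 1995).

## 3 Defeasible logic

A *defeasible theory* is a triple $D=\langle R,C,\prec\rangle$ over a countable set $Lit$ of literals. We write $\overline p$ for the complement of $p$.

* $R$ consists of strict rules $A\to p$, defeasible rules $A\Rightarrow p$ and defeaters $A\rightsquigarrow p$, each with a finite body $A$. The strict rules form $R_s$ and the defeasible rules form $R_d$. With an empty body, they are called *facts* and *presumptions*, respectively.
* $C$ is a family of finite sets of literals, the *conflict sets*. It includes the family $C_{MIN}$ of all pairs $\{p,\overline p\}$.
* $\prec$ is an acyclic priority relation on the non-strict rules. If it is empty, $D$ is *unprioritized*.

We apply $Cl$ to sets of strict and defeasible rules by ignoring the difference between the arrows. For $X\subseteq Lit$, let $Cn(X)$ be the least superset of $X$ closed under $R_s$. Put $Z=Cn(\varnothing)$.

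The *rank over $X$* of a member of $Cn(X)$ is the number of rounds of rule applications needed to derive it from $X$. Members of $X$ have rank 0. Every other member of $Cn(X)$ is the head of a strict rule whose body literals have smaller rank.

**Definition 1.** Let $D=\langle R,C,\prec\rangle$.

1. $D$ is *closed* if $(c-\{q\})\cup A\in C$ whenever $q\in c\in C$ and $A\to q\in R_s$. The *closure* $D^*$ results from replacing $C$ by the least family $C^*\supseteq C$ with this property.
2. $D$ is *transposed* if $C=C_{MIN}$, and $(A-\{a\})\cup\{\overline q\}\to\overline a$ is in $R_s$ whenever $A\to q\in R_s$ and $a\in A$.

**Definition 2.** A set $X$ of literals *opposes* $p$ if there is a $c\in C$ with $p\in c\subseteq X\cup\{p\}$.

If $X$ opposes $p$, then so does every superset of $X$.

## 4 Well-founded semantics for ADL and NDL

We restate the semantics given by Maier (2011) in terms of opposition.

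**Definition 3.** For $r\in R_d$ and $X\subseteq Lit$, let

$$Att_r(X)=\{head(s)\mid s\in R,\ body(s)\subseteq X,\ s\not\prec r\}.$$

In NDL, let $Def_r(X)=Att_r(X)$. In ADL, let

$$Def_r(X)=\{head(s)\mid s\in R,\ body(s)\subseteq X,\ s\text{ is strict or }r\prec s\}.$$

Consider an interpretation $\langle\mathcal T,\mathcal U\rangle$, and let $r$ range over $R_s\cup R_d$.

* The head of $r$ is an *immediate consequence* if $body(r)\subseteq\mathcal T$, and either $r$ is strict or $Att_r(Lit-\mathcal U)$ does not oppose $head(r)$.
* A set $S$ is *unfounded* if, for each $r$ with head in $S$, either $body(r)$ meets $\mathcal U\cup S$, or $r$ is defeasible and $Def_r(\mathcal T)$ opposes $head(r)$.

The monotone operator $W_D$ returns the immediate consequences paired with the greatest unfounded set. Its least fixpoint is the *well-founded model* of $D$. Literals in neither component are *ambiguous*.

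We use three antimonotone operators. The first two are Maier's.

$$\begin{aligned}
\alpha(X)&=Cl(R_s\cup\{r\in R_d\mid X\text{ does not oppose }head(r)\}),\\
\beta(X)&=Cl(R_s\cup\{r\in R_d\mid Att_r(X)\text{ does not oppose }head(r)\}),\\
\delta(X)&=Cl(R_s\cup\{r\in R_d\mid Def_r(X)\text{ does not oppose }head(r)\}).
\end{aligned}$$

In each case we say that the rules inside $Cl$ are *kept*. In NDL we have $\delta=\beta$, and that case of the next lemma is due to Maier.

**Lemma 1.** In either logic, the well-founded model of $D$ is $\langle T,Lit-\delta(T)\rangle$, where $T=lfp(\beta\delta)$.

*Proof.* Let $P=\delta(T)$, and let $\langle\mathcal T,\mathcal U\rangle$ be the well-founded model.

Since $T=\beta(P)$, the immediate consequences of $\langle T,Lit-P\rangle$ lie in $T$. Suppose a set $S$ is unfounded with respect to this interpretation and meets $P$. Take a member of $S$ that is derived earliest in $\delta(T)$. The rule deriving it is kept and has its body in $P-S$, which contradicts unfoundedness. So $\langle T,Lit-P\rangle$ is a prefixpoint of $W_D$. Hence $\mathcal T\subseteq T$ and $\mathcal U\subseteq Lit-P$.

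Conversely, $Lit-\delta(\mathcal T)$ is unfounded with respect to $\langle\mathcal T,\mathcal U\rangle$, and so it lies in $\mathcal U$. Also, $\mathcal T$ is closed under the rules kept by $\beta(Lit-\mathcal U)$. Therefore

$$\beta\delta(\mathcal T)\subseteq\beta(Lit-\mathcal U)\subseteq\mathcal T.$$

It follows that $T\subseteq\mathcal T$. Thus $T=\mathcal T$, and $Lit-P=Lit-\delta(\mathcal T)\subseteq\mathcal U$. ∎

For unprioritized theories the operators simplify. Let $Sup(X)$ be the set of heads of all rules, defeaters included, whose bodies lie in $X$. Let $Str(X)$ be the corresponding set for strict rules. Then $\beta(X)=\alpha(Sup(X))$, and in ADL, $\delta(X)=\alpha(Str(X))$. Every value $S$ of the three operators satisfies

$$Z\subseteq Str(S)\subseteq S\subseteq Sup(S). \tag{1}$$

## 5 Translating Closed Theories into Logic Programs

The closure can be large. The rules $\{a_1,\dots,a_n\}\to g$ and $\{b_i\}\to a_i$ put $\neg g$ in more than $2^n$ conflict sets. In an infinite theory, a literal may lie in infinitely many, and Maier's translations are then undefined. However, the semantics uses conflict sets only through opposition, and opposition can be tested directly.

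**Lemma 2.** Let $D$ be closed, let $c\in C$, and suppose $c\subseteq Cn(Y)$. Then there is a $c'\in C$ with $c\cap Y\subseteq c'\subseteq Y$ and $c\subseteq Cn(c')$. In particular, if $Cn(X)$ opposes $p$, then $X$ opposes $p$.

*Proof.* While the current conflict set is not contained in $Y$, choose a member of greatest rank over $Y$. Replace it by the body of a strict rule that derives it from literals of smaller rank. The result is again a conflict set.

Each step lowers either the greatest rank or the number of members having that rank, so the process stops. No member of $Y$ is ever removed, and each set is contained in the $Cn$-closure of the next.

For the last claim, take $Y=X\cup\{p\}$. ∎

Let $\bot$ be a new symbol, and put $R_\bot=R_s\cup\{c\to\bot\mid c\in C\}$.

**Lemma 3.** Let $D$ be any theory and let $Y=Cn(X\cup\{p\})$. Form the graph with an edge from $a$ to $head(s)$ whenever $s\in R_\bot$ and $a\in body(s)\subseteq Y$. Then $X$ opposes $p$ in $D^*$ iff this graph has a path from $p$ to $\bot$.

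*Proof.* **(LR)** Let $p\in c\subseteq X\cup\{p\}$ with $c\in C^*$. There is a sequence $c_0,\dots,c_m=c$ such that $c_0\in C$ and

$$c_{i+1}=(c_i-\{q_i\})\cup A_i,$$

where $q_i\in c_i$ and $A_i\to q_i$ is strict. Since $c_i\subseteq Cn(c_{i+1})$, every $c_i$ and every $A_i$ lies in $Y$.

Each member of $c_{i+1}$ either belongs to $c_i$ or has an edge to $q_i\in c_i$. Hence $p$ reaches a member of $c_0$, and that member has an edge to $\bot$.

**(RL)** Let $p=a_0,\dots,a_k,\bot$ be a path. Its last edge gives a conflict set that contains $a_k$ and lies in $Y$. Replace $a_k$ by the body of the rule giving the edge from $a_{k-1}$, then do the same with $a_{k-1}$, and so on. This produces a $c\in C^*$ with $p\in c\subseteq Y$. Now apply Lemma 2 to $D^*$ and the set $X\cup\{p\}$. ∎

The translation attaches one copy of this test to each defeasible rule.

**Definition 4.** Let $L$ be ADL or NDL. The program $\Pi^L(D)$ treats literals as atoms. It contains $head(s)\leftarrow body(s)$ for each $s\in R_s$. For a new atom $u$, it contains $u\leftarrow{\sim}u$ if $L$ is ADL, and the fact $u$ if $L$ is NDL.

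For each $r\in R_d$ with head $p$, it also contains the following, where the indexed atoms are new.

1. The rule $p\leftarrow body(r),{\sim}reach_r(\bot)$.
2. The rule $in_r(head(s))\leftarrow body(s)$, for each $s\in R$ that is strict or has $r\prec s$.
3. The rule $in_r(head(s))\leftarrow body(s),u$, for each other $s\in R$ with $s\not\prec r$.
4. The facts $in_r(p)$ and $reach_r(p)$.
5. For each $s\in R_\bot$ with body $\{a_1,\dots,a_n\}$ and head $q$, the rules

$$\begin{aligned}
act_r(s)&\leftarrow in_r(a_1),\dots,in_r(a_n),\\
in_r(q)&\leftarrow act_r(s),\\
reach_r(q)&\leftarrow reach_r(a_i),act_r(s)\qquad(1\le i\le n).
\end{aligned}$$

For finite $D$, write $\|D\|$ for its length before closure.

**Proposition 1.** For every theory $D$ and either logic $L$, the well-founded model of $\Pi^L(D)$, restricted to $Lit$, is the well-founded model of $D^*$ under $L$. If $D$ is finite, the program has size $O((|R_d|+1)\|D\|)$, so the model of $D^*$ is computable in time polynomial in $\|D\|$.

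*Proof.* The size bound is immediate. Below, $\beta$ and $\delta$ refer to $D^*$, and $\gamma$ refers to $\Pi^L(D)$.

For $X\subseteq Lit$, let $X^+$ be the closure of $X\cup\{u\}$ under the rules in items 2–5. In ADL, let $X^-$ be the closure of $X$ under those rules. In NDL, let $X^-=X^+$. Both sets meet $Lit$ in $X$.

In $X^+$, items 2 and 3 supply $in_r(q)$ exactly for $q\in Att_r(X)$. In $X^-$, they supply it exactly for $q\in Def_r(X)$. Items 4 and 5 then carry out the test of Lemma 3. Thus:

* $reach_r(\bot)\in X^+$ iff $Att_r(X)$ opposes $head(r)$ in $D^*$;
* $reach_r(\bot)\in X^-$ iff $Def_r(X)$ opposes $head(r)$ in $D^*$.

In ADL we also have $u\in\gamma(S)$ iff $u\notin S$. Consequently, in both logics,

$$\gamma(X^-)=\delta(X)^+\qquad\text{and}\qquad\gamma(X^+)=\beta(X)^-.$$

So $X^-$ is a fixpoint of $\gamma^2$ iff $X$ is a fixpoint of $\beta\delta$.

The least fixpoint of $\gamma^2$ is a value of $\gamma$. In ADL it omits $u$, by induction on the stages of the iteration. It therefore has the form $X^-$ in both logics. Hence it equals $T^-$ for $T=lfp(\beta\delta)$. Finally, $\gamma(T^-)\cap Lit=\delta(T)$, and Lemma 1 applies. ∎

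## 6 The Collapse of Unprioritized ADL

The WFS alternates. New true atoms make others false, and new false atoms make others true. We show that, without priorities, preserving consistency removes the first of these steps from ADL.

**Definition 5.** $D$ *preserves consistency* if the following holds for all $A,B\subseteq Lit$. In the theory

$$\langle R_s\cup\{\varnothing\to a\mid a\in A\}\cup\{\varnothing\Rightarrow b\mid b\in B\},\ C,\ \varnothing\rangle,$$

every conflict set consisting of ADL well-founded literals is contained in $Cn(A)$.

A literal $p$ is *self-contradictory* if $Cn(\{p\})$ opposes $p$.

Both notions depend only on $R_s$ and $C$. The first says that defeasible inference adds no contradiction, whatever facts and presumptions are supplied. It does not prescribe how this is achieved.

**Lemma 4.** Let $Q\subseteq Lit$ and $Y=Cn(Q\cup\{p\})$. Suppose that $Cn(Q)$ opposes $p$, and that $Y$ opposes no member of $Q$.

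1. If $D$ is closed or transposed, then $Z$ opposes $p$.
2. If $D$ preserves consistency, then $p$ is self-contradictory.

*Proof.* Suppose $D$ is closed. By Lemma 2 there is a conflict set $c$ with $p\in c\subseteq Q\cup\{p\}$. Any member of $c\cap Q$ would be opposed by $Y$. So $c=\{p\}$, and every set opposes $p$.

Suppose $D$ is transposed. Then $\overline p\in Cn(Q)$. Assume for a contradiction that $\overline p\notin Z$. Among the literals $a\in Cn(Q)-Z$ with $\overline a\in Y$, of which $\overline p$ is one, choose $a$ of least rank over $Q$. Since $Y$ opposes $a$, we have $a\notin Q$. So there is a strict rule $A\to a$ whose body literals have smaller rank, and some $b\in A$ lies outside $Z$. The transposition $(A-\{b\})\cup\{\overline a\}\to\overline b$ gives $\overline b\in Y$. This contradicts the choice of $a$.

Suppose $D$ preserves consistency. Consider the theory of Definition 5 with $A=\{p\}$ and $B=Q$. In it, every value of $\delta$ lies in $Y$, and $Sup(Y)\subseteq Y$. Hence $\beta\delta$ always keeps every presumption, and the well-founded literals are exactly those of $Y$. By hypothesis, $Y$ contains a conflict set that contains $p$. This set must then lie in $Cn(\{p\})$. ∎

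Both known remedies satisfy Definition 5. In the theory considered there, the well-founded literals form a set $Cn(A\cup B')$ that opposes no member of $B'$, where $B'$ consists of the kept presumptions. Let $c$ be a conflict set inside it.

* If $D$ is closed, Lemma 2 gives a conflict set $c'\subseteq A\cup B'$ with $c\subseteq Cn(c')$. This $c'$ cannot meet $B'$, so $c\subseteq Cn(A)$.
* If $D$ is transposed, add the facts $A$ to $R_s$ and apply Lemma 4, with $Q=B'$, to each member of $c$. Again $c\subseteq Cn(A)$.

**Proposition 2 (Collapse).** Let $D$ be unprioritized, possibly infinite and possibly with defeaters. Suppose that one of the following holds:

* (a) $D$ is closed;
* (b) $D$ is transposed;
* (c) $D$ preserves consistency, and no defeasible rule has a self-contradictory head.

Then the ADL well-founded model of $D$ is $\langle T,Lit-P\rangle$, where

$$Z=Cl(R_s),\qquad P=\alpha(Z),\qquad T=\alpha(Sup(P)).$$

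*Proof.* We first show that

$$\alpha(\alpha(X))=P\quad\text{for every }X\supseteq P. \tag{2}$$

Put $S=\alpha(X)$. Since $Z\subseteq P\subseteq X$, antimonotonicity gives $S\subseteq P$. Since $Z\subseteq S$, it also gives $\alpha(S)\subseteq P$.

For the reverse inclusion, let $Q$ be the set of heads of those defeasible rules that are kept by $\alpha(X)$ and have their bodies in $S$. Then $S=Cn(Q)$, and $X$ opposes no member of $Q$.

Let $r$ be a defeasible rule that is kept by $\alpha(Z)$ and has its body in $P$. Its head $p$ lies in $P$, so

$$Cn(Q\cup\{p\})\subseteq P\subseteq X.$$

Thus $Cn(Q\cup\{p\})$ opposes no member of $Q$. If $S$ opposed $p$, Lemma 4 would apply. In cases (a) and (b), $Z$ would oppose $p$, contrary to the choice of $r$. In case (c), $p$ would be self-contradictory.

So $r$ is kept by $\alpha(S)$. Every rule used in deriving $P$ is therefore available in $\alpha(S)$, and (2) follows.

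By (1) we may take $X=Sup(P)$, which gives $\alpha(T)=P$. By (1) again, $Z\subseteq Str(T)\subseteq T$. Hence

$$P=\alpha(T)\subseteq\alpha(Str(T))\subseteq\alpha(Z)=P.$$

So $\delta(T)=P$ and $\beta\delta(T)=T$.

Any fixpoint of $\beta\delta$ contains $Z$, and therefore contains $\beta\delta(Z)$. As $Str(Z)=Z$, we have $\beta\delta(Z)=\beta(P)=T$. Thus $T$ is the least fixpoint, and Lemma 1 completes the proof. ∎

In words, $P$ contains what can be derived without using a defeasible rule whose head the strict part already opposes. Then $T$ contains what can be derived without meeting any conflict supported by $P$. No defeasible conclusion ever makes a further literal unfounded.

The same happens to Maier's operator $\alpha$. Taking $X=P$ in (2) shows that its alternating fixpoint is $\langle\alpha(P),Lit-P\rangle$.

The condition on heads in case (c) cannot be dropped.

**Example 2.** Let $C=C_{MIN}$, and take the rules

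$$\{p\}\to\neg p,\qquad\{q\}\to\neg p,\qquad\varnothing\Rightarrow p,\qquad\varnothing\Rightarrow q.$$

A literal obtained from a presumption never has a well-founded complement. So, in Definition 5, the pair $\{q,\neg q\}$ is well-founded only if it lies in $A$. The pair $\{p,\neg p\}$ is well-founded only if $p\in A$, and it then lies in $Cn(A)$. The theory thus preserves consistency.

Nevertheless, $q$ is well-founded, and this makes $p$ unfounded, although $p\in\alpha(Z)$.

The collapse also determines the cost of reasoning under closure. The *Orthogonal Vectors conjecture* concerns the problem of deciding whether two lists of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one from each list. It says that this cannot be done in time $O(n^{2-\varepsilon}d^{O(1)})$ for any $\varepsilon>0$. It follows from the Strong Exponential Time Hypothesis (Williams 2005).

**Proposition 3.** For finite unprioritized $D$, the ADL model of $D^*$ is computable in time $O((|R_d|+1)\|D\|)$. Under the Orthogonal Vectors conjecture, there is no $\varepsilon>0$ for which unfoundedness of a given literal in $D^*$ is decidable in time $O(\|D\|^{2-\varepsilon})$.

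*Proof.* Proposition 2 requires three applications of $Cl$, and two opposition tests per defeasible rule. Each takes linear time, by Lemma 3 and linear-time forward chaining (Dowling and Gallier 1984).

For the lower bound, let the lists be $x_1,\dots,x_n$ and $y_1,\dots,y_n$. We may assume that no $y_j$ is zero. Take $C=C_{MIN}$ and the following rules:

* $\varnothing\to\neg w$ and $\{a_1,\dots,a_n\}\Rightarrow g$;
* $\varnothing\Rightarrow a_i$ for each $i$;
* $\{a_i\}\to z_k$ whenever $x_i[k]=0$;
* $\{z_k\mid y_j[k]=1\}\to w$ for each $j$.

The theory has size $O(nd)$, and $Z=\{\neg w\}$. By Lemma 3, $Z$ does not oppose $g$ in $D^*$, and it opposes $a_i$ iff $x_i$ is orthogonal to some $y_j$. Hence $g\notin P$ iff there is an orthogonal pair. ∎

## 7 Translating Logic Programs into Closed Theories

A theory with no strict rules and $C=C_{MIN}$ is both closed and transposed. Such theories suffice to embed the WFS into NDL, and into ADL with priorities. We use a familiar encoding of default negation by auxiliary atoms (see Antoniou et al. 2000).

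**Definition 6.** Let $\Pi$ be a ground program with atoms $At$. The theory $N_\Pi$ has conflict sets $C_{MIN}$, no priorities, and the following rules.

1. For each $b\in At$, the rules $r_b:\varnothing\Rightarrow n_b$ and $s_b:\{b\}\Rightarrow\neg n_b$, where $n_b$ is new.
2. For each rule $p\leftarrow a_1,\dots,a_k,{\sim}b_1,\dots,{\sim}b_m$ of $\Pi$, the rule $\{a_1,\dots,a_k,n_{b_1},\dots,n_{b_m}\}\Rightarrow p$.

The theory $N_\Pi^\prec$ adds the priorities $r_b\prec s_b$.

**Proposition 4.** On $At$, the well-founded model of $\Pi$ agrees with that of $N_\Pi$ under NDL, and with that of $N_\Pi^\prec$ under ADL.

*Proof.* No rule has head $\neg p$ with $p\in At$, so the rules in item 2 are always kept. In both cases under consideration, $\neg n_b$ belongs to $Att_{r_b}(X)$ iff $b\in X$, and the same is true of $Def_{r_b}(X)$. So $r_b$ is kept iff $b\notin X$. The literal $\neg n_b$ occurs in no body. Therefore

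$$\beta(X)\cap At=\delta(X)\cap At=\gamma_\Pi(X\cap At). \tag{3}$$

By transfinite induction, the iterations of $\beta\delta$ and $\gamma_\Pi^2$ agree on $At$. Now apply Lemma 1. ∎

The proof is unchanged if some atoms $e$ are added as facts to both the program and the theory, and the theory is then closed. The only new conflict sets are the singletons $\{\neg e\}$, and $\neg e$ heads no rule.

For unprioritized ADL, each of the three stages in Proposition 2 can evaluate one stratum.

**Definition 7.** Let $\Pi$ have three strata $At_1,At_2,At_3$. The theory $S_\Pi$ has conflict sets $C_{MIN}$, no priorities, and the following rules.

1. Each rule of $\Pi$ with head in $At_1$, as a strict rule.
2. The presumption $\varnothing\Rightarrow\neg b$, for each $b\in At_1$.
3. The rules $\varnothing\Rightarrow n_b$ and $\{b\}\Rightarrow\neg n_b$, for each $b\in At_2$.
4. Each other rule of $\Pi$, as a defeasible rule. Here ${\sim}b$ is replaced by $\neg b$ if $b\in At_1$, and by $n_b$ if $b\in At_2$.

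**Proposition 5.** Let $\Pi$ have three strata. An atom of $\Pi$ is true in $\Pi$ iff it is ADL well-founded in $S_\Pi^*$. An atom of $At_1\cup At_2$ is false in $\Pi$ iff it is ADL unfounded in $S_\Pi^*$.

*Proof.* Let $M$ be the set of true atoms of $\Pi$. Let $Z,P,T$ be the sets of Proposition 2 for $S_\Pi^*$.

Only the rules in item 1 have heads in $At_1$, and their bodies lie in $At_1$. Hence $Z=M\cap At_1$, and each of $P$, $Sup(P)$ and $T$ meets $At_1$ in exactly $Z$.

Every conflict set added by closure has the form $\{\neg b\}\cup A$, where $b\in At_1$, $A\subseteq At_1$ and $b\in Cn(A)$. So a set that meets $At_1$ in exactly $Z$ opposes such a $\neg b$ iff $b\in Z$. For $b\in At_1$, it follows that

$$\neg b\in P\iff\neg b\in T\iff b\notin M.$$

An atom of $At_2\cup At_3$ conflicts only with its complement, which heads no rule. The rules in item 4 are therefore kept in both $P$ and $T$. Hence

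$$P\cap At_2=T\cap At_2=M\cap At_2.$$

For $b\in At_2$, we have $n_b\in T$ iff $\neg n_b\notin Sup(P)$. This holds iff $b\notin P$, that is, iff $b\notin M$. So $T\cap At_3=M\cap At_3$. ∎

## 8 Expressive Power

**Definition 8.** A *schema* $\Sigma$ is a finite function-free defeasible theory whose rules and conflict sets may contain variables. No positive input atom occurs as a head.

For a database $I$, the theory $\Sigma[I]$ consists of all instances over the domain of $I$, together with the facts of $I$. Instances of different rules count as different rules, and they inherit the priorities.

Given a logic and an output predicate, the *closed query* of $\Sigma$ returns, on each $I$, the output atoms that are well-founded in $\Sigma[I]^*$.

**Proposition 6 (Theories with variables).** Over finite databases:

1. The closed queries of unprioritized ADL are exactly the queries of programs with three strata.
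2. The closed queries of unprioritized NDL, of NDL with priorities, and of ADL with priorities are in each case exactly the queries of normal programs under the WFS.
3. The first class is strictly contained in the second.

*Proof.* The translations of Definitions 6 and 7 apply directly to rules with variables, using one new predicate for each old one. In Definition 6, inheritance may add priorities $r_b\prec s_{b'}$ with $b\ne b'$, but these do not affect (3). Proposition 4, the remark following it, and Proposition 5 thus give the inclusions from programs to schemata.

For the converse in (2), we write Definition 4 with variables. Suppose $r$ is an instance of a schema rule $\rho$ with variables $\vec x$, and $q$ is a literal with signed predicate $G$ and arguments $\vec y$. Represent $in_r(q)$ by $in_{\rho,G}(\vec x,\vec y)$, and treat $reach$ and $act$ likewise.

Which clauses are present depends only on the schema rules involved. Body literals that coincide in an instance merely repeat a condition. For each input predicate $e$, the contribution of the database facts is supplied by

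$$in_{\rho,e}(\vec x,\vec y)\leftarrow e(\vec y).$$

This gives one finite program, independent of $I$. By Proposition 1 it defines the closed query.

For the converse in (1), we implement Proposition 2, with separate copies of the predicates for $Z$, $P$, $Sup(P)$ and $T$. Each copy receives the database facts.

* Stratum 1 computes $Z$. It also contains items 4 and 5 of Definition 4, with $in_r(q)$ supplied for each $q\in Z$. By Lemma 3, this determines the heads opposed by $Z$.
* Stratum 2 computes $P$, using the negation of that test, and then $Sup(P)$. It contains a second copy of the test, supplied with $Sup(P)$.
* Stratum 3 computes $T$, using the negation of the second test.

Negation occurs nowhere else, so the program has three strata.

Part (3) follows from (1), (2) and (F1). ∎

The upper bound in (1) also holds, without closure, for an unprioritized schema all of whose theories $\Sigma[I]$ are transposed. In that case $X$ opposes $p$ iff $\overline p\in X$, and the same three strata suffice.

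We turn to infinite ground theories. Call $D$ *computable* if $Lit$, $R$ and $\prec$ are decidable and $C$ is computably enumerable. The closure of a computable theory is computable.

**Proposition 7 (Infinite theories).**

1. Let $D$ be computable and satisfy the hypotheses of Proposition 2. Under ADL, its well-founded literals form a $\Sigma^0_3$ set, and its unfounded literals form a $\Pi^0_2$ set. Each bound is attained, with a complete set, by a closed theory.
2. There is a computable closed unprioritized theory whose NDL well-founded literals form a $\Pi^1_1$-hard set. The same is true of ADL if priorities are allowed.

*Proof.* (1) If $X$ is $\Sigma^0_n$ with $n\ge1$, then so is the set of literals it opposes. The rules kept by $\alpha(X)$ then form a $\Pi^0_n$ set. Since derivations are finite, $\alpha(X)$ is $\Sigma^0_{n+1}$.

Now $Z$ is $\Sigma^0_1$. So $P$ and $Sup(P)$ are $\Sigma^0_2$, and $T$ is $\Sigma^0_3$.

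For hardness, let $V\subseteq\mathbb N^4$ be decidable. Take the facts $a(n,x,y,z)$ for the tuples in $V$, and all instances over $\mathbb N$ of

$$b(n,x,y)\leftarrow a(n,x,y,z),\qquad c(n,x)\leftarrow{\sim}b(n,x,y),\qquad d(n)\leftarrow{\sim}c(n,x).$$

This program has three strata. The atom $c(n,x)$ is false iff $\forall y\exists z\,V(n,x,y,z)$. The atom $d(n)$ is true iff $\exists x\forall y\exists z\,V(n,x,y,z)$. Suitable choices of $V$ make these conditions $\Pi^0_2$-complete and $\Sigma^0_3$-complete, respectively. Now apply Proposition 5.

(2) Apply Proposition 4 to the program in (F2). ∎

So the failure in Example 1 cannot be repaired in either setting. Some normal programs have no counterpart among the closed or transposed theories of unprioritized ADL.

The same propositions show that priorities are essential to closed ADL. Maier (2011, Appendix B) eliminates priorities by a transformation whose output need not be closed. For schemata and for computable theories, no transformation can do so in general while remaining within the closed theories.

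## 9 Stable Sets for Closed Theories

In this section theories have neither priorities nor defeaters, which is the setting in which Maier defines both kinds of stable set. An *$\alpha$-stable* set is a fixpoint of $\alpha$, and a *$\beta$-stable* set is a fixpoint of $\beta$. A literal is *$\alpha$-refuted* if it lies in no $\alpha$-stable set, and *$\beta$-refuted* if it lies in no $\beta$-stable set.

Maier (2011, Section 8) leaves open whether every $\alpha$-refuted literal is $\beta$-refuted. In general the answer is no.

**Example 3.** Let $C=C_{MIN}$, and take the rules

$$\varnothing\Rightarrow p,\qquad\varnothing\Rightarrow\neg p,\qquad\varnothing\Rightarrow q,\qquad\{p\}\to\neg q,\qquad\{\neg p\}\to\neg q.$$

An $\alpha$-stable set contains exactly one of $p$ and $\neg p$. The $\alpha$-stable sets are therefore $\{p,\neg q\}$ and $\{\neg p,\neg q\}$, and $q$ is $\alpha$-refuted. But $\beta$ never keeps either of the first two rules, and its only fixpoint is $\{q\}$.

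For closed theories the answer is yes. The argument follows Reiter's (1980) proof that normal default theories have extensions.

**Proposition 8.** Let $D$ be closed, with no priorities or defeaters. Then $D$ has an $\alpha$-stable set, and every $\beta$-stable set is contained in an $\alpha$-stable set. Hence every $\alpha$-refuted literal is $\beta$-refuted.

*Proof.* For $G\subseteq R_d$, let $Q_G$ be its set of heads, and let $S_G=Cl(R_s\cup G)$. Call $G$ *admissible* if all its bodies lie in $S_G$ and $Q_G$ contains no nonempty conflict set. In that case $S_G=Cn(Q_G)$.

The empty set is admissible. Since conflict sets are finite, so is the union of a chain of admissible sets. Every admissible set therefore extends to a maximal one.

Let $G$ be maximal. By Lemma 2, $S_G$ and $Q_G$ oppose the same literals. So $\alpha(S_G)$ keeps every rule of $G$, and $S_G\subseteq\alpha(S_G)$.

Conversely, let $r$ be a defeasible rule kept by $\alpha(S_G)$, with its body in $S_G$. Then $Q_G$ does not oppose $head(r)$, so $G\cup\{r\}$ is admissible. By maximality, $r\in G$. Thus $S_G$ is closed under the kept rules, and $\alpha(S_G)=S_G$.

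Finally, let $S$ be $\beta$-stable. Let $G_0$ consist of the defeasible rules that are kept by $\beta(S)$ and have their bodies in $S$. Then $S_{G_0}=S$. The set $Sup(S)$ contains $Q_{G_0}$ and opposes none of its members, so $G_0$ is admissible. A maximal extension $G$ of $G_0$ gives an $\alpha$-stable set $S_G\supseteq S$. ∎

In particular, a program without stable models has no closed counterpart under $\alpha$. The operator $\beta$ loses nothing. In the closed theory $N_\Pi$, the value $\beta(X)$ depends only on $X\cap At$. By (3), the map $S\mapsto S\cap At$ is then a bijection from the $\beta$-stable sets of $N_\Pi$ to the stable models of $\Pi$.

## 10 Related Work

The closest work is that of Maier (2011) and Maier and Nute (2010), to whom the semantics, the operators $\alpha$ and $\beta$, and the consistency results for the two remedies are due. Maier's translations list conflict sets explicitly, and they require each literal to lie in only finitely many. For closures, Proposition 1 avoids both the exponential expansion and that restriction.

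The idea that symmetric conflict cuts a fixpoint construction short is known from argumentation. In a symmetric framework without self-attacks, the grounded extension consists of the unattacked arguments (Coste-Marquis et al. 2005). Transposition is a standard way of securing consistency in structured argumentation (Caminada and Amgoud 2007), and Heyninck and Arieli (2020) relate grounded reasoning under contraposition to the intersection of the maximal consistent sets. Bienvenu and Bourgaux (2020) find a related effect of priorities on inconsistent knowledge bases: their grounded semantics is P-hard, while its unprioritized counterpart for DL-Lite is in $AC^0$.

Lemma 4 is a symmetry argument of this kind. ADL theories, however, chain defeasible rules, so the attack relation between their arguments need not be symmetric. Beyond the collapse itself, we derive it from preservation of consistency and determine exactly what expressive power remains.

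Maher et al. (2020) designed a defeasible logic that is evaluated in three successive closures for the sake of scalability, and Maher (2021) compiles it into Datalog with negation. Its first two closures resemble $Z$ and $P$. In that logic the staging is part of the definition. Proposition 2 shows that ADL, which is defined by an unbounded alternation, acquires such a staging once priorities are omitted and either remedy is applied.

Maher (2012) separates ambiguity blocking from ambiguity propagation in another family of defeasible logics, using simulations that must tolerate the addition of rules. The separation in Proposition 6 varies only the facts, but requires a single schema for all databases.

Several of our techniques have precedents. Lehtonen et al. (2021) use reachability to decide whether an assumption takes part in a derivation, much as Lemma 3 does. The reduction in Proposition 3 is similar to the lower bound of Järvisalo and Korhonen (2014) for failed literals in Horn formulas. The correspondence between strata and arithmetical levels is due to Apt and Blair (1990).

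## 11 Conclusion

Closing conflict sets under strict rules leaves both ADL and NDL tractable on finite ground theories, because the closure need never be listed. Its cost falls on the expressive power of unprioritized ADL, which drops from that of the WFS to that of three strata. Transposition causes the same collapse. So does any other way of preserving consistency in the sense of Definition 5, as long as no defeasible rule has a self-contradictory head.

Interdefinability with the WFS does hold for closed theories, but it requires either priorities or the blocking of ambiguity. We do not know whether natural restrictions on the priority relation give closed ADL exactly the power of $k$ strata for each $k>3$.
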